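# The sparsity limit of the irrepresentable condition over all designs and all linear transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

When the design matrix has full column rank, a linear transformation of the data makes the irrepresentable condition hold for every active set. We determine how much of this survives when $p\ge(1+\epsilon)n$. For **every** matrix with $p$ columns and rank at most $n$, the proportion of sign vectors satisfying the irrepresentable condition with constant $c<1$ falls to $o(1)$ before the sparsity exceeds
$$(c^2+o(1))\,\frac{np}{2(p-n)\log n}.$$
Nothing is assumed about column norms, coherence or eigenvalues, so the bound covers all designs, linear transformations and penalty weights. When $\log p\sim\log n$, it is attained by orthogonalising the rows of a Gaussian design. For all $p\ge2n$, it implies that sparsity $s$ requires order $s\log p$ observations, whatever the design. Under a non-degeneracy condition it extends to $c=1$, where it limits sign recovery by the lasso itself.

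**Keywords:** Lasso, Irrepresentable condition, Preconditioning, Active set estimation, Sharp threshold.

## 1 Introduction

We observe
$$Y=X\beta^*+\varepsilon,$$
where $X$ is an $n\times p$ matrix and $\varepsilon$ is a centred Gaussian vector. The aim is to recover the active set $T$ of $\beta^*$ and its signs $\sigma\in\{\pm1\}^T$ with a lasso-type estimator
$$\hat\beta(\lambda)\in\operatorname*{argmin}_{\beta}\Big\{\tfrac12\|U(Y-X\beta)\|^2+\lambda\sum_j w_j|\beta_j|\Big\}.\tag{1}$$
The matrix $U$ and the weights $w_j>0$ may depend on $X$ in any way, but not on $Y$. Up to rescaling, (1) is the ordinary lasso for $Z=UX\operatorname{diag}(w)^{-1}$, a matrix of rank at most $n$.

Let $r_j(T)$ be the residual of the regression of the column $Z_j$ on $Z_T$. When $Z_T$ is injective, let $a_j(T)$ be the vector of regression coefficients, and set
$$\iota(T,\sigma)=\max_{j\notin T}|\langle a_j(T),\sigma\rangle|.$$
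Otherwise set $\iota(T,\sigma)=\infty$. The irrepresentable condition asks that $\iota(T,\sigma)\le c$ for a constant $c<1$. It is the standard hypothesis for sign consistency, and its version with $c=1$ is necessary (Zhao and Yu, 2006; Wainwright, 2009).

Tardivel, Servien and Concordet (preprint) removed this condition for full-rank designs with $n\ge p$. They chose $U$ so that $Z$ has orthogonal columns, and then optimised over all such $U$. They suggested that the approach could also relax the condition in high dimension. Jia and Rohe (2012) studied one such transformation, the Puffer transformation $U=(XX^\top)^{-1/2}$, and gave sufficient conditions for its success. Nouraie and Muller (2026) compare several decorrelating transformations. This leaves open what the best transformation can achieve when $p>n$.

The known limits concern particular designs or stronger requirements. Wainwright (2009) found the threshold $n\sim2s\log(p-s)$ for the standard Gaussian design. Candès and Plan (2009) showed that incoherent designs with small spectral norm handle most supports and signs up to a sparsity of order $n/\log p$. Kelner et al. (2022) proved lower bounds for changes of basis in the penalty, on specially constructed random designs. Juditsky and Nemirovski (2011) proved a $\sqrt n$ barrier for all matrices that are not nearly square, but for a certificate that must cover all supports simultaneously. To our knowledge, no earlier result excludes an $n\times2n$ matrix satisfying the irrepresentable condition for most sign vectors up to a sparsity proportional to $n$.

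Let $\pi_Z(k,c)$ be the proportion of pairs $(T,\sigma)$ with $|T|=k$ for which $\iota(T,\sigma)\le c$. For $c=1$, this is the irrepresentability curve of Tardivel and Bogdan (2022). Define
$$s_Z(c,\eta)=\max\{s:\ \pi_Z(k,c)\ge\eta\text{ for all }k\le s\},\qquad s^*=\frac{np}{2(p-n)\log n}.$$
We prove that, for all $c,\eta\in(0,1)$,
$$\sup_Z s_Z(c,\eta)\le(c^2+o(1))\,s^*,$$
with equality when $\log p\sim\log n$. Throughout, $n\to\infty$ and $\liminf p/n>1$. The matrix $Z$ depends on $n$, has $p$ columns and has rank at most $n$.

Section 2 treats Gaussian designs with orthogonalised rows. Section 3 shows that no matrix does better, and Section 4 compares the limit with other methods. Section 5 concludes, and the proofs are in the Appendix.

## 2 Orthogonal-rows case

For $p>n$ the columns cannot be made orthogonal, but the rows can. The following elementary computation provides the benchmark.

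**Proposition 1.** *Let $X$ have independent standard Gaussian entries, let $Z=(XX^\top)^{-1/2}X$, and assume $\log^2p=o(n)$. For $0<t<c\le1$ and $\eta\in(0,1)$, with probability tending to one,*
$$s_Z(c,\eta)\ge\Big\lfloor t^2\frac{np}{2(p-n)\log p}\Big\rfloor .$$

## 3 General case

We now let $Z$ be arbitrary.

**Theorem 1.** *For all $c,\eta\in(0,1)$,*
$$\sup_Zs_Z(c,\eta)\le(c^2+o(1))\frac{np}{2(p-n)\log n}.$$
*If $\log p\sim\log n$, equality holds.*

The limit does not depend on $\eta$. Asking for the condition on one sign vector in a thousand gives the same threshold as asking for it on almost all of them. A packing argument then gives the order $n/\log p$ for every $p\ge2n$.

**Corollary 1.** *Let $c,\eta\in(0,1)$. For $n$ large enough, all $p\ge2n$ and all $Z$,*
$$s_Z(c,\eta)\log p\le\Big(2+\log\frac3{1-c}\Big)n .$$

To reach $c=1$, we exclude some degenerate matrices. Put
$$\kappa_j(T)=\|r_j(T)\|^2/\|Z_j\|^2,\qquad \kappa(T)=\min_{j\notin T}\kappa_j(T),$$
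with $0/0=0$. Let $T_k$ be a uniformly random set of $k$ indices.

**Theorem 2.** *Let $\delta>0$ and $s=\lfloor(1+\delta)s^*\rfloor$. Assume one of the following.*

*(i) There are $c_0,\eta_0\in(0,1)$ such that $\liminf s_Z(c_0,\eta_0)/s^*>0$.*

*(ii) There is $\kappa_0>0$ such that*
$$\min_{k\le s}\mathbb P(\kappa(T_k)\ge\kappa_0)\to1.\tag{2}$$

*Then $\min_{k\le s}\pi_Z(k,1)\to0$.*

Condition (i) asks for some margin, on some fraction of sign vectors, up to an arbitrarily small multiple of $s^*$. Condition (ii) follows from any positive lower bound on the $(s+1)$-sparse eigenvalues of $Z$ after normalising its columns. When $\log p\sim\log n$, the design of Proposition 1 satisfies (i), so Theorem 2 is also sharp.

**Corollary 2.** *Under the assumptions of Theorem 2, there is $k\le s$ such that the following holds for all but a vanishing fraction of the sign vectors with $k$ non-zero entries. Whatever the magnitudes of the non-zero $\beta_j^*$, the probability that some $\lambda>0$ gives (1) a unique solution with the correct signs is at most $1/2$. Without noise, no such $\lambda$ exists.*

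The value of $s^*$ has a simple explanation. After rescaling, many columns are combinations of the others with a coefficient vector $b$ such that $\|b\|^2$ is at most about $n/(p-n)$. This is the trace argument behind the Welch (1974) bound. Biasing the active set and its signs along $b$ should move $\langle a_j(T),\sigma\rangle$ to the value $t$, at an entropy cost of $t^2\|b\|^2p/(2s)$. When $p\asymp n$, this cost is below $\log p$ if $t^2<s/s^*$, and the bias then occurs by chance for some $j$.

The difficulty is that $a_j(T)$ involves an inverse Gram matrix on which we have no control. Two lemmas handle this. Let $A(T)$ be the matrix with rows $a_j(T)$, $j\notin T$. Call $T$ *$(c,\eta)$-admissible* if $Z_T$ is injective and there is a vector $w$ such that $\|A(T)\sigma+w\|_\infty\le c$ for at least a fraction $\eta$ of the signs $\sigma$.

**Lemma 1.** *Let $Z$ have $p\to\infty$ columns and rank at most $(\rho+o(1))p$, where $0<\rho<1$. Let each index belong to $T$ independently with odds $q\sim\theta/\log p$, where $\theta>0$. Fix $c\in(0,1]$, $\eta,c_1>0$ and $\kappa_0\in[0,1]$, and assume:*

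*(a) $T$ is $(c,\eta)$-admissible with probability at least $\eta$.*

*(b) There is a set $J_1$ of $p-o(p)$ non-zero columns such that the numbers $m_{ij}=\langle Z_i,Z_j\rangle/\|Z_j\|^2$ satisfy*
$$|m_{ij}|\le c_1\quad(j\in J_1,\ i\ne j),\qquad\sum_{j\in J_1}\sum_im_{ij}^2=O(p\log p).$$

*(c) $\mathbb P(\kappa(T)\ge\kappa_0)\to1$.*

*Then, for all $\tau\in(0,1/c_1)$ and $t>0$ with $t^2\rho<2\theta(1-\rho)$,*
$$c\ge\min\{t,\ \kappa_0t+(1-\kappa_0)\tau\}.$$

Assumption (b) can be derived from the irrepresentable condition by projecting out a small part of the active set. This gives the next lemma, which contains both theorems.

**Lemma 2.** *Fix $c,c_0\in(0,1]$, $\kappa_0\in[0,1]$ and $t_0,\eta,\delta_0>0$, and let $s\sim t_0^2s^*$. If $s_Z(c,\eta)\ge s$, $s_Z(c_0,\eta)\ge\delta_0s$ and (2) holds, then*
$$c\ge\min\{t_0,\ \kappa_0t_0+(1-\kappa_0)/c_0\}.$$

## 4 Comparison with other methods

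### 4.1 Comparison with the untransformed lasso

On a standard Gaussian design, the lasso threshold is $n/(2\log p)$ (Wainwright, 2009). When $\log p\sim\log n$, Theorems 1 and 2 show that the largest possible gain is the factor $p/(p-n)$, even if the design can be chosen freely. The gain is a factor of two for $p=2n$, and it disappears when $p/n\to\infty$. Corollary 1 shows that the order $n/\log p$ of Candès and Plan (2009) cannot be improved for the irrepresentable condition by any class of matrices with $p\ge2n$.

### 4.2 Comparison with thresholded estimators

Thresholded lasso and thresholded basis pursuit recover the signs of large coefficients under an identifiability condition (Tardivel and Bogdan, 2022). For Gaussian designs with $p\asymp n$, this condition holds up to a sparsity proportional to $n$ (Donoho and Tanner, 2009).

For $n\ge p$, orthogonalising the design turns the lasso into a thresholding rule, so the two approaches coincide. For $p\ge(1+\epsilon)n$ with $p\asymp n$, they are separated by a factor of order $\log n$.

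## 5 Conclusions

The logarithmic factor in the irrepresentable condition is forced by rank deficiency alone. For $p=n^{1+o(1)}$ with $\liminf p/n>1$, we obtained its exact constant over all matrices.

Several cases remain open. For $p=n^a$ with $a>1$, our upper and lower bounds differ by the factor $a$. At $c=1$, we do not treat matrices that violate both (i) and (ii). The results locate the first collapse of the irrepresentability curve and do not claim that the curve is monotone. They do not cover $p-n=o(n)$, or weights computed from $Y$, as in the adaptive lasso.

## 6 Appendix

Vectors indexed by a subset are extended by zero. We write $T+i$ and $T-i$ for adding and removing an index, and $\mathbb E_\sigma$ for the average over uniform signs. If $Z_{T+i}$ is injective and $j\notin T+i$, then
$$a_{ji}(T+i)=\frac{\langle r_j(T),Z_i\rangle}{\|r_i(T)\|^2},\qquad a_j(T+i)=a_j(T)+a_{ji}(T+i)\,\big(e_i-a_i(T)\big).\tag{3}$$
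If the indices belong to $T$ independently with odds $q_i$, the discrete Mecke identity reads
$$\mathbb E\sum_{i\in T}F(T-i,i)=\mathbb E\sum_{i\notin T}q_iF(T,i).\tag{4}$$

**Proof (Proposition 1).** Let $s$ be the stated integer, so that $\log p\ll s\ll n$. Fix $\epsilon>0$ and a set $T$ of size $k\le s$. The matrix $H=Z^\top Z$ is a uniformly random projector of rank $n$.

Concentration on the sphere and a net argument give $H_{TT}\succeq(1-\epsilon)(n/p)I$, except with probability $e^{-\Omega(n)}$. Since $A(T)^\top A(T)=H_{TT}^{-1}-I$, we then have $\|A(T)\|^2\le(1+O(\epsilon))(p-n)/n$.

The law of $A(T)$ is invariant under left rotations. Hence the projection of $e_j$ on its range has squared norm at most $(1+\epsilon)s/p$, except with probability $e^{-\Omega(s)}$. Consequently,
$$\max_j\|a_j(T)\|^2\le(1+O(\epsilon))\frac{t^2}{2\log p}\tag{5}$$
except with probability $pe^{-\Omega(s)}$.

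Sum over $k\le s$ and apply Markov's inequality. With probability tending to one, (5) holds for a fraction $1-o(1)$ of the sets of each size, uniformly in $k$. For these sets and small $\epsilon$, Hoeffding's inequality and a union bound over $j$ give $\mathbb P_\sigma(\iota>c)\to0$. □

We next introduce a version of admissibility that is stable under adding an index. Fix $c\in(0,1]$ and an integer $K\ge1$. A set $T$ is *$K$-good* if $Z_T$ is injective and there is a *witness* $T_0\subset T$, with $|T_0|\le K$, such that
$$\max_{j\notin T}\|\tilde a_j(T)\|\le K,\qquad\mathbb E_\sigma\operatorname{dist}\big(\sigma,\mathcal C(T)\big)^2\le K^2 .$$
Here $\tilde A(T)$, with rows $\tilde a_j(T)$, is $A(T)$ with the columns in $T_0$ set to zero, and
$$\mathcal C(T)=\{x\in\mathbb R^T:\|\tilde A(T)x\|_\infty\le c\}.$$
Unless stated otherwise, we fix for each $T$ a witness for the least possible $K$.

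**Lemma A.** *A $(c,\eta)$-admissible set is $K$-good, with $K$ depending only on $\eta$, for a witness such that all entries of $\tilde A(T)$ lie in $[-c,c]$.*

**Proof.** Let $T_0$ index the columns of $A(T)$ with sup norm greater than $c$. Kleitman's (1970) theorem in normed spaces (see Bollobás, 1986, Chapter 4) states that, given $m$ vectors of norm greater than $c$, at most $\binom m{\lfloor m/2\rfloor}$ of their signed sums lie in a ball of radius $c$. Conditioning on the other signs gives $|T_0|\le\eta^{-2}$.

Fix the signs on $T_0$ favourably. We obtain a vector $w'$ such that
$$\mathcal B=\{\sigma\in\{\pm1\}^{T\setminus T_0}:\|\tilde A(T)\sigma+w'\|_\infty\le c\}$$
has probability at least $\eta$. The entries of $\tilde a_j(T)$ lie in $[-1,1]$, so the Berry–Esseen theorem gives $\|\tilde a_j(T)\|\le3/\eta$.

Talagrand's (1995) convex distance inequality states that
$$\mathbb E_\sigma\exp\big(\operatorname{dist}(\sigma,\operatorname{conv}\mathcal B)^2/16\big)\le1/\mathbb P_\sigma(\mathcal B).$$
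It also applies to $-\mathcal B$. The midpoint of a point of $\operatorname{conv}\mathcal B$ and a point of $\operatorname{conv}(-\mathcal B)$ belongs to $\mathcal C(T)$, whose coordinates in $T_0$ are unconstrained. Thus $\mathbb E_\sigma\operatorname{dist}(\sigma,\mathcal C(T))^2\le16\log(1/\eta)$. □

**Lemma B.** *Let $\mathcal G$ be a family of $K$-good sets, each with a witness for which the entries of $\tilde A$ lie in $[-b,b]$. Let $\epsilon>0$, and let $S$ be any set. For all but $C(K,\epsilon)$ of the indices $i\in S$ with $S-i\in\mathcal G$, the set $S$ is $5K^2$-good and*
$$\max_{j\notin S}|a_{ji}(S)|\le(1+\epsilon)b .$$

**Proof.** On these indices, draw an arrow from $i$ to each element of the witness of $S-i$. The out-degrees are at most $K$, so the underlying graph has a proper colouring with $2K+1$ colours. Choose $m\ge4(1+K)^2$ such that $2K/\sqrt{m-1}\le\epsilon$. It suffices to prove the claim for $i$ in a colour class $I$ with $|I|\ge m$. For such an $i$, the witness of $S-i$ is disjoint from $I$.

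Suppose $Z_S$ is not injective. Its kernel is then spanned by $e_i-a_i(S-i)$ for each $i\in I$. A generator $\xi$ satisfies $0<\|\xi_I\|^2\le(1+K^2)\xi_i^2$ for all $i\in I$. Summing over $i$ gives $|I|\le1+K^2$, a contradiction.

Now let $j\notin S$. By (3), for each $i\in I$,
$$\|a_{j,I}(S)\|\le K+(1+K)|a_{ji}(S)|.$$
Choosing $i$ with the smallest entry gives $\|a_{j,I}(S)\|\le2K$.

Given $i\in I$, there is therefore $i'\in I-i$ with $|a_{ji'}(S)|\le\epsilon$. Applying (3) to $S-i'$ yields $|a_{ji}(S)|\le b+\epsilon b$.

Finally, use for $S$ the witness of $S-i$. By (3), the rows of $\tilde A(S)$ have norm at most $K+2K(1+K)\le5K^2$. Extend any $x\in\mathcal C(S-i)$ by setting $x_i=\langle\tilde a_i(S-i),x\rangle\in[-1,1]$. By (3) again, the extension belongs to $\mathcal C(S)$. The mean squared distance to $\mathcal C(S)$ is thus at most $K^2+4$. □

**Proof (Lemma 1).** Write $\ell=\log p$. Let $\mathbb P$ be the law of $T$ together with uniform signs. Constants $C$ do not depend on $p$, $j$ or $T$.

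*Step 1: the target columns.* Let $J_0$ be the set of $i\in J_1$ with $\sum_{j\in J_1}m_{ij}^2\le\ell^2$. By (b), $|J_0|=p-o(p)$. Put $y_j=Z_j/\|Z_j\|^2$ for $j\in J_0$ and $y_j=0$ otherwise, and let $M=(\langle Z_i,y_j\rangle)_{i,j}$.

Let $\Pi$ be the orthogonal projector on the right singular vectors of $M$ with singular value greater than $\ell^3$. Set $M'=M(I-\Pi)$ and $m^j=M'e_j$. Then
$$\|M'\|\le\ell^3,\qquad\|M'\|_F^2=O(p\ell),\qquad\operatorname{tr}\Pi=O(p\ell^{-5}).$$

Let $H$ be the orthogonal projector on the space $V$ of all vectors $(\langle w,y_i\rangle)_{i\le p}$. Its trace is at most $(\rho+o(1))p$. Choose $h\in(\rho,1)$ and $\gamma>0$ such that
$$\frac{t^2h}{2\theta(1-h)}<1-3\gamma.\tag{6}$$
By Markov's inequality, for $C$ large enough, the set
$$J=\{j\in J_0:\ H_{jj}\le h,\ \|\Pi e_j\|\le\ell^{-2},\ \|m^j\|^2\le C\ell\}$$
has size of order $p$. We write $\operatorname{av}_j$ for the average over $J$. By Cauchy–Schwarz,
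$$|m_i^j-m_{ij}|\le1/\ell\qquad(i\in J_0,\ j\in J).\tag{7}$$

For $j\in J$, set $b_j^j=0$ and $b_i^j=H_{ij}/(1-H_{jj})$ for $i\ne j$. The vector $b^j$ is supported on $J_0$. Since $H$ is a projector,
$$\|b^j\|^2=\frac{H_{jj}}{1-H_{jj}}\le\frac h{1-h},\qquad\sum_{j\in J}\langle b^j,w\rangle^2\le C\|w\|^2\quad\text{for all }w.\tag{8}$$

*Step 2: the biased laws.* Fix $c_2\in(c_1,1/\tau)$, and put
$$N_j=\{j\}\cup\{i:|m_i^j|>c_2\},\qquad u^j=tb^j/q.$$
Then $|N_j|=O(\ell)$. By (7), $N_j\cap J_0=\{j\}$ for large $p$, so $u^j$ vanishes on $N_j$.

Let $d_0(T),d_1(T),\dots,d_p(T)\in[0,1]$ be numbers that do not depend on $j$. They are chosen in Step 5. For $i\in N_j$, set $v_i^j=\mu_i^j=x_i^j=0$. For $i\notin N_j$, define
$$v_i^j=\tau|m_i^j|\,\mu_i^j+|u_i^j|,\qquad\mu_i^j=\sqrt{1+(v_i^j)^2},$$
$$x_i^j(T)=\mathbf 1_{i\in T}\big(\tau d_0(T)m_i^j+d_i(T)u_i^j/\mu_i^j\big).$$
The first two equations have a unique solution because $\tau c_2<1$. Off $N_j$ we have
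$$\mu_i^j|x_i^j|\le v_i^j\le\frac{\tau|m_i^j|+|u_i^j|}{1-\tau|m_i^j|}.\tag{9}$$
In particular, $|x_i^j|<1$ and $\|x^j\|\le\|v^j\|=O(\ell)$.

Under the law $Q_j$, the indices belong to $T$ independently with odds $q\mu_i^j$. Given $T$, the signs are independent with means $x_i^j(T)$. Thus $T\cap N_j=\emptyset$ almost surely. With $\bar q=q/(1+q)$, the density of $Q_j$ with respect to $\mathbb P$ is
$$L_j=\zeta_j^{-1}\prod_{i\in T}\mu_i^j(1+x_i^j\sigma_i),\qquad\zeta_j=\prod_i\big(1+\bar q(\mu_i^j-1)\big).$$
We write $\mathbb E_j$ for expectation under $Q_j$.

*Step 3: the cost of the bias.* We prove that
$$\max_{j\in J}Q_j(L_j>p^{1-\gamma})\le Ce^{-\gamma\sqrt\ell}.\tag{10}$$
Drop the superscript $j$. Let $\alpha=\ell^{-1/2}$ and $\psi(w)=w\log w-w+1$. For $0\le w\le C\ell$, comparison of second derivatives gives
$$w^{1+\alpha}-1-(1+\alpha)(w-1)\le\alpha(1+\alpha)(C\ell)^\alpha\psi(w)=\alpha(1+o(1))\psi(w).$$
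Also $\log\zeta_j\ge\bar q\sum_i(\mu_i-1)-C$, because $q^2\sum_i(\mu_i-1)^2=O(1)$.

To bound $\mathbb EL_j^{1+\alpha}$, first average over the signs. By convexity and (9), we may then replace $\mu_i|x_i|$ by $v_i$, which does not depend on $T$. Averaging over $T$ gives
$$\mathbb E_jL_j^\alpha\le C\exp\Big(\alpha(1+o(1))\,q\sum_i\Psi_i\Big),\qquad\Psi_i=\frac{\psi(\mu_i+v_i)+\psi(\mu_i-v_i)}2 .$$
On $N_j$ we have $\Psi_i=1$. Elsewhere $\Psi_i=\int_0^{v_i}\operatorname{arsinh}(w)\,dw\le v_i^2/2$.

We split $q\sum_i\Psi_i$ into three parts.

- The indices in $N_j$ contribute $O(1)$.
- There are $O(\ell^{3/2})$ other indices with $|m_i|>\ell^{-1/4}$. Since $\Psi_i\le Cv_i\log\ell$, they contribute $O(\ell^{3/4}\log\ell)$ by Cauchy–Schwarz.
- By (9), the remaining indices contribute at most $(1+o(1))\,q(\tau\|m\|+\|u\|)^2/2$. By (6) and (8), this is less than $(1-3\gamma)\ell$ for large $p$.

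Hence $\mathbb E_jL_j^\alpha\le Ce^{\alpha(1-2\gamma)\ell}$, and Markov's inequality gives (10).

We record a consequence. Let $E(T)\subset\mathbb R^p$ be a subspace of dimension $O(\ell^C)$ that does not depend on $j$. Let $w^j(T)\in E(T)$ satisfy $\mathbb E_j\|w^j\|^2=O(\ell^C)$. Then
$$\operatorname{av}_j\mathbb E_j|w^j_j|\to0.\tag{11}$$
Indeed, $|w_j^j|\le\|P_{E(T)}e_j\|\,\|w^j\|$, where $P_{E(T)}$ is the orthogonal projector. By (10),
$$\operatorname{av}_j\mathbb E_j\|P_{E(T)}e_j\|^2\le\frac{p^{1-\gamma}\,O(\ell^C)}{|J|}+Ce^{-\gamma\sqrt\ell}.$$
This is smaller than every power of $1/\ell$, so Cauchy–Schwarz proves (11).

*Step 4: the mixture of the biased laws is close to $\mathbb P$.* We use a truncated second moment, as in sparse signal detection (Ingster, 1997). Set
$$\hat L_j=L_j\mathbf 1\{L_j\le p^{1-\gamma}\},\qquad\Delta_{jk}(T)=\operatorname{Cov}_\sigma(\hat L_j,\hat L_k).$$
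We claim that
$$\mathbb E\big(\operatorname{av}_j\hat L_j-1\big)^2\to0,\qquad\mathbb E\operatorname{av}_{j,k}|\Delta_{jk}|\to0.\tag{12}$$

Put $g_i^j=|m_i^j|+|u_i^j|+\mathbf 1_{i=j}$. Then $|\mu_i^j-1|\le C(g_i^j)^2$ and, for $i\in T$,
$$|x_i^j-\tau d_0m_i^j-d_iu_i^j|\le C(g_i^j)^2 .$$
Both $\sum_i(g_i^j)^2$ and $\sum_j(g_i^j)^2$ are $O(\ell^C)$. By Cauchy–Schwarz,
$$\sum_j\Big(\sum_i(g_i^j)^2|w_i|\Big)^2=O(\ell^C)\|w\|^2.$$
Together with (8) and $\|M'\|\le\ell^3$, this gives, for all $T$ and $w$,
$$\sum_j\langle x^j,w\rangle^2+\sum_j\Big(\sum_i|\mu_i^j-1|\,|w_i|\Big)^2=O(\ell^C)\|w\|^2.\tag{13}$$

Given $T$, call $j$ and $k$ *linked* if $|\langle x^j,x^k\rangle|$ or $\sum_i|\mu_i^j-1||\mu_i^k-1|$ exceeds $1/\ell$. By (13), each $k$ is linked to $O(\ell^C)$ indices. Let $L_j^0=\mathbb E_\sigma L_j$, and define
$$G_{jk}=\begin{cases}p^{1-\gamma}L_k^0&\text{if $j$ and $k$ are linked,}\\ e^{1/\ell}L_j^0L_k^0&\text{otherwise.}\end{cases}$$
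Since $\mathbb E_\sigma L_jL_k=L_j^0L_k^0\prod_i(1+x_i^jx_i^k)$, the number $G_{jk}$ bounds both $\mathbb E_\sigma\hat L_j\hat L_k$ and $\mathbb E_\sigma\hat L_j\,\mathbb E_\sigma\hat L_k$. Moreover,
$$\mathbb EL_j^0L_k^0=\prod_i\Big(1+\frac{\bar q(1-\bar q)(\mu_i^j-1)(\mu_i^k-1)}{(1+\bar q(\mu_i^j-1))(1+\bar q(\mu_i^k-1))}\Big)\le\exp\sum_i|\mu_i^j-1||\mu_i^k-1| .$$
The exponent does not depend on $T$. Therefore
$$\mathbb E\operatorname{av}_{j,k}G_{jk}\le e^{2/\ell}+O(\ell^Cp^{-\gamma}).$$

By (10), $\mathbb E\operatorname{av}_j\hat L_j\to1$, which proves the first limit in (12). By Jensen's inequality,
$$\mathbb E\operatorname{av}_{j,k}(\Delta_{jk})_+\le\mathbb E\operatorname{av}_{j,k}G_{jk}-(\mathbb E\operatorname{av}_j\hat L_j)^2\to0.$$
The entries of a covariance matrix have a non-negative sum, so the second limit follows.

In particular, $\operatorname{av}_jQ_j$ and $\mathbb P$ are at total variation distance $o(1)$.

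*Step 5: the mean score under the biased laws.* Fix an integer $K\ge1$ and put $K'=5K^2$. Let $\mathcal G$ and $\mathcal G'$ be the families of $K$-good and $K'$-good sets. For $T\in\mathcal G$, let $D(T)$ be the set of $i\notin T$ such that $T+i\notin\mathcal G'$ or $i$ belongs to the witness of $T+i$.

Lemma B, with $b=K$, and (4) give $\mathbb E[\mathbf 1_{\mathcal G}|D(T)|]\le C/q$. So the family
$$\mathcal G^\circ=\{T\in\mathcal G:|D(T)|\le\ell^2\}$$
has probability $\mathbb P(\mathcal G)-o(1)$. We now choose
$$d_0(T)=\mathbf 1_{\mathcal G^\circ}(T),\qquad d_i(T)=\kappa_i(T-i)\,\mathbf 1_{\mathcal G^\circ}(T-i),$$
and study the score
$$\mathcal S=\operatorname{av}_j\mathbb E_j\big[\mathbf 1_{\mathcal G'}(T)\langle\tilde a_j(T),\sigma\rangle\big].$$

Let $f^j=(\langle r_j(T),y_i\rangle)_i$. This vector lies in $V$, vanishes on $T$, and satisfies $f_j^j=\kappa_j(T)$. For $T\in\mathcal G^\circ$, let $\tilde f^j$ be $f^j$ with the coordinates in $D(T)$ set to zero. By (3),
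$$f_i^j=\kappa_i(T)\,\tilde a_{ji}(T+i)\qquad\text{for }i\in J_0\setminus(T\cup D(T)\cup\{j\}).$$
Apply (4) under $Q_j$, recalling that $\mu_i^j\ge1$ on $J_0\setminus\{j\}$. We obtain
$$\mathbb E_j\big[\mathbf 1_{\mathcal G^\circ}\|\tilde f^j\|^2\big]\le1+K'^2/q.\tag{14}$$
Averaging over the signs in $\mathcal S$ and applying (4) again gives the exact identity
$$\mathcal S=\operatorname{av}_j\mathbb E_j\Big[\mathbf 1_{\mathcal G^\circ}\big(\tau\langle\tilde a_j,m^j\rangle+t\langle b^j,\tilde f^j\rangle\big)\Big].\tag{15}$$

Write $\approx$ for equality up to an error that tends to zero in the norm $\operatorname{av}_j\mathbb E_j[\mathbf 1_{\mathcal G^\circ}|\cdot|]$. We use (11) three times, setting all vectors to zero outside $\mathcal G^\circ$.

First, applying (11) to the indicator vector of $D(T)$ gives $\tilde f_j^j\approx\kappa_j(T)$.

Second, $(I-H)f^j=0$, so $(I-H)\tilde f^j$ lies in $(I-H)\mathbb R^{D(T)}$. Its norm is controlled by (14), and its $j$th coordinate is $(1-H_{jj})(\tilde f_j^j-\langle b^j,\tilde f^j\rangle)$. Hence
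$$\langle b^j,\tilde f^j\rangle\approx\kappa_j(T).$$

Third, the definition of the residual gives $M^\top a_j=M^\top e_j-f^j$. Multiplying by $I-\Pi$ shows that
$$w^j=M'^\top(\tilde a_j-e_j)+(I-\Pi)\tilde f^j\ \in\ M'^\top\mathbb R^{T_0}+(I-\Pi)\mathbb R^{D(T)}.$$
This vector has norm at most $(K+1)\ell^3+\|\tilde f^j\|$, and
$$w_j^j=\langle\tilde a_j,m^j\rangle-m_j^j+\tilde f_j^j-\langle\Pi e_j,\tilde f^j\rangle .$$
By (7), $m_j^j\approx1$. The last term is negligible by (14), since $\|\Pi e_j\|\le\ell^{-2}$. Hence
$$\langle\tilde a_j,m^j\rangle\approx1-\kappa_j(T).$$

The integrand in (15) is therefore $\tau(1-\kappa_j)+t\kappa_j$ on $\mathcal G^\circ$, up to a negligible error. Put $c'=\min\{t,\kappa_0t+(1-\kappa_0)\tau\}$. Assumption (c) and Step 4 give
$$\mathcal S\ge c'\,\mathbb P(\mathcal G)-o(1).\tag{16}$$

*Step 6: an upper bound on the score.* We have
$$\mathbb E_j\big[\mathbf 1_{\mathcal G'}\langle\tilde a_j,\sigma\rangle^2\big]\le K'^2(1+\|v^j\|^2)=O(\ell^2).$$
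By (10), replacing $L_j$ by $\hat L_j$ therefore changes $\mathcal S$ by $o(1)$.

For $T\in\mathcal G'$, let $\xi$ be $\sigma$ minus its projection on $\mathcal C(T)$. Then
$$\langle\tilde a_j,\sigma\rangle\le c+\langle\tilde a_j,\xi\rangle,\qquad\mathbb E_\sigma\|\xi\|^2\le K'^2.$$
Also $\mathbb E_\sigma\xi=0$, because $\mathcal C(T)$ is symmetric. Thus
$$\mathcal S\le c\,\mathbb E\big[\mathbf 1_{\mathcal G'}\operatorname{av}_j\hat L_j\big]+\mathbb E\Big[\mathbf 1_{\mathcal G'}\big\langle\operatorname{av}_j(\hat L_j-\mathbb E_\sigma\hat L_j)\tilde a_j,\ \xi\big\rangle\Big]+o(1).$$
By Cauchy–Schwarz, the second term is at most $K'^2(\mathbb E\operatorname{av}_{j,k}|\Delta_{jk}|)^{1/2}$. So (12) gives
$$\mathcal S\le c\,\mathbb P(\mathcal G')+o(1).\tag{17}$$

Pass to a subsequence along which $\mathbb P(T\text{ is }K\text{-good})$ has a limit $\nu_K$ for every $K$. These limits increase with $K$, and their supremum is at least $\eta$ by (a) and Lemma A. By (16) and (17), $c'\nu_K\le c\,\nu_{5K^2}$. Letting $K\to\infty$ yields $c'\le c$. □

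**Proof (Lemma 2).** Fix $t\in(0,t_0)$, $\tau\in(0,1/c_0)$ and $c_1\in(c_0,1/\tau)$. Pass to a subsequence along which $p/n$ has a limit in $(1,\infty]$. Let $\delta<\delta_0$ be small, let $\Lambda$ be large, and put $p'=\min(p,\Lambda n)$.

Draw three sets by independent sampling:

- each index belongs to $R$ with probability $\delta s/p$;
- each index outside $R$ belongs to $B$ with probability $p'/p$;
- each index of $B$ belongs to $T$ with probability $(1-2\delta)s/p'$.

We shall fix $R$ and $B$, and apply Lemma 1 to $Z'=(r_i(R))_{i\in B}$. This matrix has rank at most $n$, and $|B|\sim p'$ in probability. The parameters are
$$\rho=\lim\frac n{p'},\qquad\theta=(1-2\delta)\,t_0^2\lim\frac{np}{2(p-n)p'} .$$
For $\delta$ small and $\Lambda$ large, they satisfy $t^2\rho<2\theta(1-\rho)$.

*Assumption (a).* With probability tending to one, $|R|\le\delta_0s$ and $|R\cup T|\le s$. Each of these sets is uniform given its size. Therefore the events
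$$F_0=\{R\text{ is }(c_0,\eta/2)\text{-admissible}\},\qquad F_1=\{R\cup T\text{ is }(c,\eta/2)\text{-admissible}\}$$
both have probability at least $\eta/2-o(1)$.

The indicators of $i\in R$ and $i\in R\cup T$ have correlation at most $\sqrt{\delta/(1-\delta)}$. Expansion in the product orthonormal bases shows that the same bound holds for the absolute correlation between any function of $R$ and any function of $R\cup T$. For small $\delta$, it follows that $\mathbb P(F_0\cap F_1)\ge\eta^2/5$.

Hence, with probability at least $\eta^2/10$, the event $F_0$ holds and $\mathbb P(F_1\mid R,B)\ge\eta^2/10$. For $j\in B\setminus T$, the coefficients of $Z'_j$ on $Z'_T$ are the restriction of $a_j(R\cup T)$ to $T$. On $F_1$, fixing the signs on $R$ favourably shows that $T$ is $(c,\eta/2)$-admissible for $Z'$.

*Assumption (b).* Use goodness with $c_0$ in place of $c$, and take $K$ from Lemma A. On $F_0$, let $D$ be the set of $j\notin R$ for which at least one of the following fails:

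- $R+j$ is $5K^2$-good;
- $j$ is outside the witness of $R+j$;
- $\max_i|a_{ij}(R+j)|\le c_1$.

Lemma A, Lemma B with $b=c_0$, and (4) give
$$\mathbb E\big[\mathbf 1_{F_0}|D|\big]=O(p/s),\qquad\mathbb E\Big[\mathbf 1_{F_0}\sum_{j\notin R\cup D}\ \sum_{i\notin R+j}a_{ij}(R+j)^2\Big]=O(p^2/s).$$
Restricting the indices to $B$ multiplies these expectations by $p'/p$ and $(p'/p)^2$. They become $O(\log n)$ and $O(n\log n)$.

By (3), $a_{ij}(R+j)=\langle Z'_i,Z'_j\rangle/\|Z'_j\|^2$. Markov's inequality thus gives (b) on $F_0$ with $J_1=B\setminus D$, outside an event of arbitrarily small fixed probability.

*Assumption (c).* Since $\|r_j(R)\|\le\|Z_j\|$, the value of $\kappa(T)$ for $Z'$ is at least the value of $\kappa(R\cup T)$ for $Z$. By (2) and Markov's inequality, (c) holds outside a set of pairs $(R,B)$ of probability $o(1)$.

We can therefore choose $(R,B)$ so that all the assumptions of Lemma 1 hold. Its conclusion, with $t\uparrow t_0$ and $\tau\uparrow1/c_0$, is the claim. □

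**Proof (Theorem 1).** Suppose that, for some $t_0>c$, a sequence of matrices satisfies $s_Z(c,\eta)\ge t_0^2s^*$. Lemma 2 with $c_0=c$, $\delta_0=1$ and $\kappa_0=0$ gives $c\ge\min(t_0,1/c)>c$, a contradiction. The matching lower bound is Proposition 1. □

**Proof (Theorem 2).** If the conclusion fails, then $s_Z(1,\eta)\ge s$ along a subsequence, for some $\eta>0$. Apply Lemma 2 with $c=1$ and $t_0=\sqrt{1+\delta}$, decreasing $\eta$ if necessary. Under (i), take $\kappa_0=0$ and the given $c_0<1$. Under (ii), take $c_0=1$ and the given $\kappa_0>0$. In both cases the lower bound in Lemma 2 exceeds $1$, a contradiction. □

**Proof (Corollary 1).** Let $s=s_Z(c,\eta)$, so that $s\le n$. We may assume $s\ge1$. We use a volume argument familiar from compressed sensing (Foucart et al., 2010).

To each pair $(T,\sigma)$ of size $s$ with $\iota(T,\sigma)\le c$, associate the vector $Z^\top Z_T(Z_T^\top Z_T)^{-1}\sigma$. These vectors lie in the sup-norm unit ball of a space of dimension at most $n$. They are at mutual distance at least $1-c$. Hence
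$$\eta\,(p/s)^s\le\big(3/(1-c)\big)^n.$$
For $p\ge2n$, Theorem 1 gives $s\log s\le s\log n\le(c^2+o(1))n$. Adding the bounds on $s\log(p/s)$ and $s\log s$ proves the claim. □

**Proof (Corollary 2).** By Theorem 2, it suffices to consider pairs with $\iota(T,\sigma)>1$. A unique solution with support $T$ requires $Z_T$ to be injective. If its signs are $\sigma$, the optimality conditions require
$$|\lambda\langle a_j(T),\sigma\rangle+\langle r_j(T),U\varepsilon\rangle|\le\lambda\qquad(j\notin T).$$
Choose $j$ with $|\langle a_j(T),\sigma\rangle|>1$. Whatever $\lambda$, the noise term must then be non-zero and of the opposite sign. By symmetry this has probability at most $1/2$, and it is impossible when $\varepsilon=0$. □

## References

Bollobás, B. (1986). *Combinatorics*. Cambridge University Press.

Candès, E. J. and Y. Plan (2009). Near-ideal model selection by $\ell_1$ minimization. *Annals of Statistics* 37, 2145–2177.

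Donoho, D. L. and J. Tanner (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society* 22, 1–53.

Foucart, S., A. Pajor, H. Rauhut, and T. Ullrich (2010). The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *Journal of Complexity* 26, 629–640.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6, 47–69.

Jia, J. and K. Rohe (2012). Preconditioning to comply with the irrepresentable condition. arXiv:1208.5584.

Juditsky, A. and A. Nemirovski (2011). On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Mathematical Programming* 127, 57–88.

Kelner, J. A., F. Koehler, R. Meka, and D. Rohatgi (2022). Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.

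Kleitman, D. J. (1970). On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Advances in Mathematics* 5, 155–157.

Nouraie, M. and S. Muller (2026). Decorrelation before variable selection: left and right transforms and their trade-off. arXiv:2611.20420.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81, 73–205.

Tardivel, P. J. C. and M. Bogdan (2022). On the sign recovery by LASSO, thresholded LASSO and thresholded Basis Pursuit Denoising. *Scandinavian Journal of Statistics* 49. arXiv:1812.05723.

Tardivel, P. J. C., R. Servien, and D. Concordet. Non-asymptotic active set properties of lasso-type estimators in small-dimension. Preprint.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

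Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory* 20, 397–399.

Zhao, P. and B. Yu (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research* 7, 2541–2563.
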